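# Finding Unifiers of Term Trees with Repeated Variables Using Graph Matching and Linear Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** A term tree is an unordered tree pattern whose variables stand for trees. Miyahara et al. showed how to unify a term tree with a tree in polynomial time, provided that no variable label is repeated. We determine how far this proviso can be removed. For a tree with $N$ vertices, we find a unifier in $O(N^{2k+7})$ time if $k$ labels occur twice and any number of labels occur once. We also find a unifier in $N^{3m+O(1)}$ time if there are $m$ labels, each occurring any number of times. Unless P = NP, these two cases account for every tractable class defined by a downward closed condition on the numbers of occurrences. In particular, one label occurring three times, added to a regular term tree, makes the problem NP-complete. Under the Strong Exponential Time Hypothesis, both exponents are optimal up to a constant factor.

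## 1 Introduction

A useful hypothesis about structured data often says that two parts of an object are equal. In Formal Graph System (FGS, [17]), a logic programming system on graphs, this is expressed by giving two variables the same label. To test such a hypothesis on tree data, an interpreter has to find a substitution which turns a pattern, called a term tree, into a given tree.

In [12, Theorem 2], Miyahara et al. solved this problem in polynomial time for *regular* term trees, in which all variable labels are distinct. Variables with more than two vertices were studied in [13, 16], where the problem was shown to be NP-complete for variables with four vertices. Recently, polynomial-time algorithms for variables with height constraints were given in [10, 11]. All of these algorithms keep the assumption of regularity.

Repeated variables are better understood for ordered patterns. String patterns with a bounded number of repeated variables can be matched in polynomial time (see [9]). Context matching for ordered terms is tractable for linear patterns [15] and for a bounded number of variables [7]. In such cases one can enumerate the possible values of a variable. This fails for term trees, because a variable may take any sub-multiset of the subtrees at a vertex. Thus even one label can have exponentially many values.

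The same difficulty arises in associative-commutative (AC) matching. In [3], AC matching was shown to be NP-complete in general and tractable for linear patterns. The effect of two occurrences per variable on matching problems was studied in [18], and W[1]-hardness of AC matching in the number of variables was proved in [2]. The work closest to our first algorithm is that of Hermann and Kolaitis [8]. They solved several cases of simultaneous elementary AC matching by graph-theoretic techniques when every variable occurs at most twice. The idea of treating such a variable as an edge of a matching problem goes back at least to them. Their equations are flat and have given right-hand sides. In a term tree, the right-hand sides depend on an unknown embedding, and nested subpatterns compete with the variables for subtrees.

In this paper we give two polynomial-time algorithms for non-regular term trees. The first allows a bounded number of labels which occur twice, together with arbitrarily many labels which occur once. Its case without repeated labels is the theorem of [12]. The second allows a bounded number of labels with arbitrarily many occurrences. We then prove that the two algorithms cover all tractable classes defined by downward closed conditions on the numbers of occurrences, unless P = NP. To our knowledge, the two algorithms and the classification are new. We do not claim a better running time in the regular case.

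Section 2 describes unifiers by embeddings and forest equations. Sections 3 and 4 present the two algorithms. Section 5 contains the lower bounds and the classification.

## 2 Term Trees as Patterns with Repeated Variables

As in Section 4 of [12], trees are unrooted and unordered and have no vertex or edge labels, unless we choose a root explicitly.

A *term tree* $t=(V,E,H)$ consists of vertices, edges and variables. A *variable* is an ordered pair $(u_1,u_2)$ of distinct vertices, and $u_i$ is its $i$-th *port*. Edges and variables are called *links*, and the links must form a tree on $V$. Each variable has a *label*, and a variable with label $x$ is an *occurrence* of $x$. A label is *single* if it has one occurrence and *double* if it has exactly two.

A *binding* $x:=[G,(q_1,q_2)]$ consists of a tree $G$ and two distinct vertices of $G$. A *substitution* $\theta$ has one binding for each label of $t$. The tree $t\theta$ is obtained by replacing each occurrence $(u_1,u_2)$ of $x$ with a new copy of $G$, identifying $q_i$ with $u_i$. We call $\theta$ a *unifier* of $t$ and a tree $T$ if $t\theta\cong T$. Let $N=|V(T)|$. We assume $|V|\le N$, since otherwise there is no unifier. The existence of a unifier is in NP, because each of its bindings has at most $N$ vertices.

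We regard rooted trees up to isomorphism, which can be tested in linear time, also in the presence of marked vertices [1]. A *forest* is a finite multiset of rooted trees, and we add forests as vectors of multiplicities. For a forest $F$, let $\langle F\rangle$ be the rooted tree whose root has the members of $F$ as its subtrees. If $T$ is rooted, $T[v]$ denotes the subtree at $v$.

For distinct vertices $q_1,q_2$ of a tree $G$, the *core* $G(q_1,q_2)$ is the largest subtree of $G$ in which both vertices are leaves. They are its first and second *ends*, and isomorphisms of cores must preserve each end. The rest of $G$ consists of two forests, hanging from $q_1$ and $q_2$. Hence a binding for $x$ amounts to a core $C_x$ and two possibly empty forests $Z_{x,1},Z_{x,2}$, and these three objects can be chosen independently. For $u\in V$ and $j=(x,i)$, let $a_u(j)$ be the number of occurrences of $x$ whose $i$-th port is $u$.

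Fix a root $r$ of $t$. Let $w$ be a child of $u$, and let $S$ be a rooted tree. If the link between $u$ and $w$ is an edge, put $f_w(S)=S$. If it is an occurrence of $x$, construct $f_w(S)$ from $C_x$ as follows. Identify the root of $S$ with the end corresponding to $w$, delete the other end, and take the neighbor of the deleted end as the root. When $t\theta$ is rooted at $r$, its subtrees $S_u=(t\theta)[u]$ satisfy

$$S_u=\Big\langle\ \sum_j a_u(j)Z_j+\sum_{w\text{ child of }u}f_w(S_w)\Big\rangle\qquad(u\in V).\tag{1}$$

Given a map $\varphi:V\to V(T)$, we root $T$ at $\varphi(r)$. If $w$ is a child of $u$ and $\varphi(w)\in T[c]$ for a child $c$ of $\varphi(u)$, we say that $w$ *uses* $c$. Let $P_\varphi(u)$ be the forest of the subtrees $T[c]$ at the unused children $c$ of $\varphi(u)$.

**Lemma 1.** *The substitution $\theta$ given by cores $C_x$ and forests $Z_j$ is a unifier of $t$ and $T$ if and only if some map $\varphi:V\to V(T)$ has the following properties.*

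- *(E1) For each child $w$ of a vertex $u$, $\varphi(w)$ is a proper descendant of $\varphi(u)$, and it is a child of $\varphi(u)$ if the link is an edge. Distinct children of $u$ use distinct children of $\varphi(u)$.*
- *(E2) $T(\varphi(u_1),\varphi(u_2))\cong C_x$ for each occurrence $(u_1,u_2)$ of each label $x$.*
- *(E3) $P_\varphi(u)=\sum_j a_u(j)Z_j$ for each $u\in V$.*

*Such a map, called an embedding, is injective and satisfies $T[\varphi(u)]\cong S_u$ for all $u$.*

*Proof.* If $\theta$ is a unifier, the restriction to $V$ of an isomorphism $t\theta\to T$ has all three properties.

Conversely, by (E1) and (E2), the subtree at the child used by $w$ is $f_w(T[\varphi(w)])$. By (E3), the trees $T[\varphi(u)]$ therefore satisfy the recurrence (1). Induction from the leaves gives $T[\varphi(u)]\cong S_u$, and the case $u=r$ gives $T\cong t\theta$.

Finally, (E1) maps proper descendants to proper descendants, and it maps incomparable vertices into disjoint subtrees. So $\varphi$ is injective. ∎

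## 3 An Efficient Algorithm for Term Trees Whose Labels Occur at Most Twice

In this section $t$ has $k$ double labels, and all its other labels are single. We enumerate the images of at most $2k+1$ vertices. The forests $Z_j$ are never enumerated; they are obtained from matchings in a graph which need not be bipartite.

The *port graph* $\Pi$ is a multigraph on $V$. For each double label $x$ and each $i\in\{1,2\}$, it has an edge $(x,i)$ joining the $i$-th ports of the two occurrences of $x$. This edge is a loop if the two ports coincide. Thus $\Pi$ has $2k$ edges. The degree of $u$, with loops counted twice, is the number of occurrences of double labels having $u$ as a port. A *component* always means a connected component of $\Pi$, possibly an isolated vertex.

**Lemma 2.** *One can find in polynomial time a set $W\subseteq V$ with $r\in W$ and $|W|\le 2k+1$ such that*

1. *each component has at most one vertex outside $W$, and*
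2. *each double label has an occurrence with both ports in $W$.*

*Proof.* In each component which is a tree with at least one edge, choose two leaves and call them *partners*. A chosen leaf $u$ is a port of exactly one occurrence of a double label, say the $i$-th port. Let $u^*$ be the $(3-i)$-th port of the other occurrence of that label. Then $u^*\ne u$, since $u$ has degree one. If $u^*$ is also a chosen leaf, then $(u^*)^*=u$, and we call $u$ and $u^*$ *rivals*.

The partner pairs and the rival pairs are two matchings on the chosen leaves. Their union has no odd cycle, so it has a proper 2-coloring. Let $Y$ consist of one color class and all isolated vertices of $\Pi$, and put $W=(V\setminus Y)\cup\{r\}$.

The set $Y$ has exactly one vertex in each component which is a tree, and none in the other components. This proves the first property. It also shows that no component has more vertices outside $Y$ than it has edges. Hence $|V\setminus Y|\le 2k$.

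Suppose that the two occurrences of a double label have ports $u\in Y$ and $u'\in Y$, respectively. These vertices are not isolated, so they are chosen leaves, and they are distinct because they have degree one. If they are ports with the same index, they lie in the same component. Otherwise they are rivals. Both cases contradict the choice of $Y$. ∎

We call the vertices outside $W$ *free*. Fix an injective map $\psi:W\to V(T)$ and root $T$ at $\psi(r)$. For each double label $x$, take an occurrence $(u_1,u_2)$ inside $W$ and put $C_x=T(\psi(u_1),\psi(u_2))$. By (E2), this is the only possible core for an embedding which extends $\psi$.

Let $w$ be a child of $u$. A pair $(v,v')$ of vertices of $T$ *fits* $w$ if $v'$ is a proper descendant of $v$ and the following conditions hold.

- If the link between $u$ and $w$ is an edge, then $v'$ is a child of $v$.
- If the link is an occurrence of a double label $x$, then the core between $v$ and $v'$, with its ends ordered like the ports $u$ and $w$, is isomorphic to $C_x$.

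An extension $\varphi$ of $\psi$ *satisfies* a component $K$ if the following conditions hold.

- (S1) $\varphi$ is injective on $K$. For each $u\in K$, the pair $(\varphi(u),\varphi(w))$ fits $w$ for every child $w$ of $u$, and distinct children of $u$ use distinct children of $\varphi(u)$.
- (S2) There are forests $Z_j$ for which the equation in (E3) holds at every $u\in K$.

Each unknown $Z_j$ appears in the equations of only one component, so solutions for different components can be combined. The core of a single label can be read off from $\varphi$. Hence, by Lemma 1, *an extension of $\psi$ is an embedding for some unifier if and only if it satisfies every component.*

Whether $\varphi$ satisfies $K$ depends only on its values on $K$ and on the children of vertices of $K$. The next lemma chooses the latter values and the forests at the same time. We assume that the fitting pairs and the isomorphism types of the subtrees of $T$ have been tabulated.

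**Lemma 3.** *Let $\varphi$ be given on a component $K$. For each child $w$ of a vertex of $K$, let a set $D(w)\subseteq V(T)$ be given, where $D(w)=\{\varphi(w)\}$ if $w\in K$. In $O(N^3)$ time one can decide whether values $\varphi(w)\in D(w)$ can be chosen so that (S1) and (S2) hold. If so, one can find such values and the forests in (S2).*

*Proof.* We reject if $\varphi$ is not injective on $K$. Otherwise we construct a graph $G_K$ with two kinds of nodes. The *requests* are the children of the vertices of $K$. The *slots* are the children in $T$ of the vertices $\varphi(u)$ with $u\in K$, and $u$ is the *owner* of the children of $\varphi(u)$. There are two kinds of edges.

- (a) A request $w$ with parent $u$ is joined to a slot $c$ owned by $u$ if $T[c]$ contains a vertex $v'\in D(w)$ such that $(\varphi(u),v')$ fits $w$.
- (b) Distinct slots $c,c'$ are joined if $T[c]\cong T[c']$ and their owners are the ends of an edge of $\Pi$. For a loop, this means that its vertex owns both slots.

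A vertex of $t$ is *open* if it is a port of an occurrence of a single label. A node is *required* if it is a request, or a slot whose owner is not open. We claim that the desired values exist if and only if $G_K$ has a matching covering all required nodes.

Suppose that the values exist. Match each request with the slot it uses. By (S2), the unused slots of each $u\in K$ can be partitioned into parts, one for each variable having $u$ as a port. If $u$ is the $i$-th port of an occurrence of $x$, the subtrees in the corresponding part form the forest $Z_{x,i}$. An edge $(x,i)$ of $\Pi$ in $K$ thus gives two disjoint parts forming the same forest. Match these parts with each other by edges of kind (b). All remaining slots lie in parts belonging to single labels, so their owners are open.

Conversely, take a matching covering the required nodes. For each request $w$, let $\varphi(w)$ be a vertex $v'$ which witnesses its matching edge. Then (S1) holds, and the used slots are exactly those matched with requests.

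Start with empty forests. For each matching edge $cc'$ of kind (b), select one edge $(x,i)$ of $\Pi$ which witnesses it, and add one copy of $T[c]$ to $Z_{x,i}$. If this edge of $\Pi$ is not a loop, $Z_{x,i}$ has coefficient 1 at each of its ends, and $cc'$ covers one slot of each end. If it is a loop, $Z_{x,i}$ has coefficient 2 at its vertex, and $cc'$ covers two slots of that vertex. An unmatched slot $c$ has an open owner, which is the $i$-th port of the occurrence of some single label $y$. Add $T[c]$ to $Z_{y,i}$ for one such pair $(y,i)$. Every unused slot is now counted exactly once in the equation of its owner, so (S2) holds. This proves the claim.

To find the matching, take two copies of $G_K$ and join each non-required node to its copy. The new graph has a perfect matching if and only if $G_K$ has a matching covering the required nodes. It has at most $4N$ nodes and can be built in $O(N^3)$ time. A maximum matching in a general graph with $O(N)$ nodes can be found in $O(N^3)$ time [5]. ∎

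It remains to choose the images of the free vertices. A component may contain both an ancestor and a descendant of a vertex of another component, so we cannot simply process $t$ from its leaves.

Define a digraph $\Delta$ whose nodes are the components. It has an arc $K\to K'$ if $K$ has a free vertex and the parent of this vertex lies in $K'$. Loops are allowed. By Lemma 2, every node has out-degree at most one. A weakly connected component of $\Delta$ is called a *cluster*. Each cluster is either a tree directed toward a sink, or contains exactly one directed cycle. In the second case, deleting one arc of the cycle leaves a tree directed toward a sink. A sink has no free vertex.

The algorithm is shown in Fig. 1, where Test($K$) is the procedure of Lemma 3.

```
procedure Unification_Twice(term tree t, tree T);
begin
  Compute W and the clusters;
  foreach injective map ψ : W → V(T) do begin
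    Root T at ψ(r), and compute the cores and the fitting pairs;
    if Solve(Γ) succeeds for every cluster Γ
      then output a unifier and exit
  end;
  report that there is no unifier
end.

procedure Solve(cluster Γ);
begin
  if Γ has a directed cycle then
    choose a component on it, fix its free vertex, delete its arc,
    and run the steps below once for each image of that vertex;
  D(w) := {the image of w} for each vertex w which is fixed or in W;
  foreach non-sink K of Γ, after all its predecessors, do begin
    Let u be the free vertex of K;
    D(u) := {v ∈ V(T) | Test(K) succeeds with φ(u) = v}
  end;
  succeed if Test(the sink of Γ) succeeds in some run
end.
```

**Fig. 1.** Unification_Twice: an algorithm for term trees with only single and double labels.

**Theorem 1.** *Let $t$ be a term tree in which $k$ labels occur twice and every other label occurs once, and let $T$ be a tree with $N$ vertices. In $O(N^{2k+7})$ time one can find a unifier of $t$ and $T$ or decide that none exists.*

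*Proof.* Embeddings are injective, so the restriction of any embedding to $W$ is among the maps tried. Fix $\psi$. The conditions for a component $K$ involve only the following free vertices: that of $K$, and those of its predecessors in $\Delta$. All of them belong to the cluster of $K$. Hence the clusters can be solved independently.

Consider one run of Solve. A vertex fixed on a cycle is no longer regarded as free, so the cluster is now a directed tree. For a non-sink $K$ with free vertex $u$, let $\Gamma_K$ consist of $K$ and all components with a directed path to $K$. We claim that $v\in D(u)$ if and only if the free vertices of $\Gamma_K$ have images, with $\varphi(u)=v$, which satisfy all components of $\Gamma_K$.

We use induction on $|\Gamma_K|$. The free children of vertices of $K$ are exactly the free vertices of the predecessors $K'$ of $K$. None of them lies in $K$, since no loop remains, and their sets $D$ have already been computed. The sets $\Gamma_{K'}$ are pairwise disjoint, and the conditions for $\Gamma_{K'}$ involve only its own free vertices. By induction, any choice of values from these sets $D$ extends to images satisfying all the $\Gamma_{K'}$, and no other choice does. Lemma 3 now gives the claim.

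The same argument applies to the sink. Since all images of the vertex fixed on a cycle are tried, Solve succeeds exactly when all components of the cluster can be satisfied. Tracing the successful tests back from the sinks gives an embedding and the forests, and hence a unifier.

There are at most $N^{2k+1}$ maps $\psi$. For each of them, the fitting pairs are tabulated by $O(N^3)$ isomorphism tests in $O(N^4)$ time. Each of the at most $N$ components is tested at most $N^2$ times, at cost $O(N^3)$ per test. The total is $O(N^{2k+7})$. ∎

For $k=0$, every component is one vertex and every $G_K$ is bipartite. The algorithm then reduces to a bottom-up use of bipartite matching, as in the labeling procedure of [12].

## 4 An Efficient Algorithm for Term Trees with a Bounded Number of Labels

In this section $t$ has $m$ labels, and there is no bound on their numbers of occurrences. Many vertices may be ports, but the vectors $a_u$ lie in a space of dimension $2m$. We use this to enumerate only a few images.

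Order $V$ so that each child precedes its parent. A vertex $u$ is a *pivot* if $a_u$ is not in the rational span of the vectors of the earlier vertices. Let $\rho\le 2m$ be the number of pivots. For each non-pivot $u$, compute rational numbers $\lambda_{u,p}$ such that

$$a_u=\sum_{p}\lambda_{u,p}\,a_p,$$

where $p$ ranges over the pivots preceding $u$.

For a label $x$, let $w_x$ be the first vertex which is a port of an occurrence of $x$. The other port of that occurrence comes later, so it is the parent of $w_x$. Moreover, $w_x$ is a pivot, because all earlier vectors vanish at both $(x,1)$ and $(x,2)$.

In this section, let $W$ consist of $r$, the pivots, and the parents of the vertices $w_x$. Then $|W|\le\rho+m+1$. An injective map $\psi:W\to V(T)$ determines every core $C_x$ through the images of $w_x$ and its parent. Hence it also determines all the operations $f_w$.

The algorithm in Fig. 2 computes, for each vertex $u$, a candidate $P(u)$ for the forest $\sum_j a_u(j)Z_j$. Only at the end does it solve the system

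$$\sum_j a_p(j)Z_j=P(p)\qquad(p\text{ a pivot}).\tag{2}$$

We write $F(v)$ for the forest with $T[v]=\langle F(v)\rangle$.

```
procedure Unification_Few(term tree t, tree T);
begin
  foreach injective map ψ : W → V(T) do begin
    Root T at ψ(r), and compute the cores;
    foreach u ∈ V, in the chosen order, do begin
      Q(u) := the forest of the trees f_w(S(w)), w a child of u;
      if u is a pivot then P(u) := F(ψ(u)) − Q(u)
      else P(u) := Σ_p λ_{u,p} P(p);
      if P(u) is not a nonnegative integer vector,
         or ⟨P(u) + Q(u)⟩ has more than N vertices
        then go to the next ψ;
      S(u) := ⟨P(u) + Q(u)⟩
    end;
    if S(r) ≅ T[ψ(r)] and (2) has a solution in forests
      then output the cores and the forests and exit
  end;
  report that there is no unifier
end.
```

**Fig. 2.** Unification_Few: an algorithm for term trees with $m$ labels.

**Lemma 4.** *For the forests $P(p)$ computed in Fig. 2, one can solve (2) in forests, or decide that this is impossible, in $N^{2m-\rho+O(1)}$ time.*

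*Proof.* Each coordinate $j$ is nonzero in some $a_u$. The pivot vectors span all the vectors $a_u$, so $a_p(j)\ge1$ for some pivot $p$. All coefficients are nonnegative. Hence, in any solution, $Z_j$ is a sub-multiset of $P(p)$, and therefore of $F(\psi(p))$. So $Z_j$ contains only subtrees of $T$, each with multiplicity less than $N$.

Consequently, (2) splits into at most $N$ independent systems, one for each isomorphism type of subtree of $T$. Each has $\rho$ linearly independent equations in $2m$ unknowns from $\{0,\dots,N-1\}$. Choose $\rho$ linearly independent columns and enumerate the values of the other $2m-\rho$ unknowns. For each choice, compute the remaining unknowns by Gaussian elimination and check that they are nonnegative integers. ∎

**Theorem 2.** *Let $t$ be a term tree with $m$ labels, each occurring any number of times, and let $T$ be a tree with $N$ vertices. In $N^{3m+O(1)}$ time one can find a unifier of $t$ and $T$ or decide that none exists. The constant in the exponent does not depend on $m$.*

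*Proof.* Suppose that the algorithm outputs a substitution $\theta$. The equality $P(u)=\sum_j a_u(j)Z_j$ holds at the pivots by (2), and at all other vertices by linearity. Hence the trees $S(u)$ satisfy (1), and $t\theta\cong S(r)\cong T$.

Conversely, let $\theta$ be a unifier with forests $Z_j$ and embedding $\varphi$, and consider the round in which $\psi=\varphi|_W$. By (E2), the computed cores are those of $\theta$. We show by induction along the order that

$$P(u)=\sum_j a_u(j)Z_j\quad\text{and}\quad S(u)=S_u.$$

The induction hypothesis gives $Q(u)=\sum_w f_w(S_w)$. If $u$ is a pivot, the first equality follows from (1) and $T[\psi(u)]\cong S_u$. Otherwise it follows by linearity from the equalities at the earlier pivots. In both cases, (1) gives the second equality. Thus the round is not abandoned, $S(r)\cong T[\psi(r)]$, and (2) has a solution.

There are at most $N^{\rho+m+1}$ rounds. In a round, every stored tree has at most $N$ vertices. The rational coefficients have bit length polynomial in $N$, since $m<N$ and the entries of the vectors $a_u$ are at most $N$. So all work other than solving (2) takes $N^{O(1)}$ time per round. By Lemma 4, the total is $N^{\rho+m+1}\cdot N^{2m-\rho+O(1)}=N^{3m+O(1)}$. ∎

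## 5 Hardness Results: Determining the Tractable Classes of Term Trees

We now show that Theorems 1 and 2 cannot be extended by relaxing their conditions on occurrences (see Table 1). The *profile* of a term tree is the non-increasing list of the numbers of occurrences of its labels.

**Table 1.** The complexity of unifying a term tree with a tree on $N$ vertices.

| Labels of the term tree | Complexity | Source |
|---|---|---|
| all single | polynomial | [12] |
| $k$ double, the rest single | $O(N^{2k+7})$ | Theorem 1 |
| $m$ labels, any numbers of occurrences | $N^{3m+O(1)}$ | Theorem 2 |
| one occurring three times, the rest single | NP-complete | Lemma 6 |
| all double | NP-complete | Lemma 7 |

Our reductions use a notation close to AC matching. An *expression* has the form $\langle I_1,\dots,I_n\rangle$ with $n\ge 0$, where each item is an expression or a label. An *assignment* gives each label a nonempty forest. Replacing every label item by the trees of its forest turns an expression into a rooted tree, called its *value*. An expression *matches* a rooted tree $R$ if it has the value $R$ under some assignment. We write $\sigma_j$ for the rooted star with $j$ children, so $\sigma_0=\langle\,\rangle$ is a single vertex.

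**Lemma 5.** *From an expression $e$ and a rooted tree $R$ of height $h$, one can construct in linear time a term tree $t$ with the same profile as $e$ and a tree $T$ of diameter $2h+2$, such that $t$ and $T$ have a unifier if and only if $e$ matches $R$.*

*Proof.* Turn $e$ into a rooted term tree recursively. Join the root $u$ of an expression by an edge to the root of each expression item. For each label item $x$, add a new leaf $w$ and an occurrence $(u,w)$ of $x$.

A binding $x:=[G,(q_1,q_2)]$ then hangs from $u$ the forest $F$ for which $\langle F\rangle$ is $G$ rooted at $q_1$. This forest is nonempty, and every nonempty forest arises in this way. So the rooted trees obtained by substitutions are exactly the values of $e$.

Obtain $t$ and $T$ by attaching two new paths of $h+1$ edges to the root of this term tree and to the root of $R$. In $T$, the new paths form the only path with $2h+2$ edges. The corresponding path of $t$ is present in every $t\theta$. Hence an isomorphism $t\theta\to T$ maps it onto that of $T$, maps root to root, and restricts to an isomorphism between a value of $e$ and $R$. The converse is immediate. ∎

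**Lemma 6.** *Deciding the existence of a unifier is NP-hard for the profiles $(3,1,\dots,1)$, even for trees of diameter 10.*

*Proof.* We reduce from 3-Dimensional Matching, which is NP-complete [6]. An instance consists of disjoint nonempty sets $U_1,U_2,U_3$ of equal size and a set $M\subseteq U_1\times U_2\times U_3$. The question is whether some $M'\subseteq M$ covers every element exactly once. Number the elements $1,2,\dots$, and let $\deg(b)$ be the number of triples containing $b$. We may assume $\deg(b)\ge1$ for all $b$.

For $\mu=(b_1,b_2,b_3)\in M$, put $\tau_\mu=\langle\sigma_{b_1},\sigma_{b_2},\sigma_{b_3}\rangle$. These trees are pairwise non-isomorphic. Let $L=\langle\sum_{\mu\in M}\tau_\mu\rangle$.

For $i=1,2,3$, let $e_i$ be the expression whose items are the label $x$ and, for each $b\in U_i$, exactly $\deg(b)-1$ items $\langle\sigma_b,y\rangle$. Each of these items has its own new label $y$. Put

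$$e=\langle e_1,e_2,e_3\rangle,\qquad R=\langle L,L,L\rangle .$$

An assignment gives $e$ the value $R$ exactly when it gives every $e_i$ the value $L$. In that case the forest of $x$ is $\sum_{\mu\in M'}\tau_\mu$ for some nonempty $M'\subseteq M$.

An item $\langle\sigma_b,y\rangle$ matches $\tau_\mu$ if and only if $\mu$ contains $b$. Also, each triple contains exactly one element of $U_i$. Thus, for a given $M'$, the expression $e_i$ can take the value $L$ if and only if each $b\in U_i$ lies in exactly $\deg(b)-1$ triples outside $M'$. This says that $M'$ covers each element of $U_i$ exactly once. Hence $e$ matches $R$ if and only if the instance has a solution. Since $R$ has height 4, Lemma 5 completes the proof. ∎

For the other reduction we use the following problem, which we call *Empty Intersection*. Given sets $A_1,\dots,A_\ell\subseteq\{1,\dots,d\}$ and $1\le k\le\ell$, decide whether there are $k$ distinct indices whose sets have no common element. Taking complements gives Set Cover. So the problem is NP-hard [6], and W[2]-hard with parameter $k$ [4].

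**Lemma 7.** *An instance of Empty Intersection can be transformed, in $O(\ell d^2)$ time, into an equivalent unification instance of either of the following kinds:*

1. *the term tree has $k$ double labels and two single labels;*
2. *the term tree has $2k+2$ labels, all of them double.*

*In both cases the tree has $O(\ell d^2)$ vertices and diameter at most 12.*

*Proof.* Put $F_i=\sigma_0+\sum_{j\in A_i}\sigma_j$ and $L=\langle\langle F_1\rangle,\dots,\langle F_\ell\rangle,\sigma_0\rangle$. Let

$$e=\big\langle\,\langle\langle x_1\rangle,\dots,\langle x_k\rangle,y\rangle,\ x_1,\dots,x_k,\ z\,\big\rangle,\qquad
R=\Big\langle L+(k+1)\sigma_0+(k-1)\sum_{j=1}^d\sigma_j\Big\rangle .$$

Suppose that $e$ has the value $R$. The value of its first item has height at least 2, so it is $L$. Each $\langle x_i\rangle$ has height at least 1. Hence $x_1,\dots,x_k$ receive forests $F_{i_1},\dots,F_{i_k}$ with distinct indices.

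Conversely, any such choice gives the first item the value $L$ when $y$ receives the remaining subtrees of $L$. These form a nonempty forest, since they include $\sigma_0$. The remaining condition is

$$F_{i_1}+\dots+F_{i_k}+z=(k+1)\sigma_0+(k-1)\sum_{j=1}^d\sigma_j .$$

It has a solution $z$ if and only if no $j$ lies in all the $k$ chosen sets. Such a solution contains $\sigma_0$ and so is nonempty. Thus $e$ matches $R$ if and only if the instance has a solution.

Let $e'$ be obtained from $e$ by replacing each $x_i$ with a new label $x_i'$, keeping $y$ and $z$. Then $\langle e,e'\rangle$ has $2k+2$ labels, all double. It matches $\langle R,R\rangle$ if and only if $e$ matches $R$. The two target trees have height at most 5, and Lemma 5 gives both statements. ∎

A set of profiles is *hereditary* if it is closed under deleting an entry and under decreasing an entry to a smaller positive value, with the list sorted again.

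**Theorem 3.** *Let $\mathcal P$ be a hereditary set of profiles, and consider the term trees whose profiles belong to $\mathcal P$.*

1. *If $\mathcal P$ contains all profiles $(2,\dots,2)$, or all profiles $(3,1,\dots,1)$, then deciding the existence of a unifier with a given tree is NP-hard, even for trees of diameter at most 12.*
2. *Otherwise, one can find a unifier or decide that none exists in polynomial time.*

*Proof.* The first statement follows from Lemmas 6 and 7.

In the second case, heredity gives a constant $s$ such that $\mathcal P$ contains neither the profile with $s$ twos nor the profile with one three and $s$ ones. Take a term tree with profile in $\mathcal P$. If no label occurs more than twice, it has fewer than $s$ double labels, and Theorem 1 applies. If some label occurs at least three times, it has fewer than $s$ other labels, and Theorem 2 applies with $m\le s$. ∎

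Finally, we consider the exponents. The Strong Exponential Time Hypothesis (SETH) asserts that, for every $\delta>0$, there is a clause width for which satisfiability of CNF formulas with $\nu$ variables cannot be decided in $O(2^{(1-\delta)\nu})$ time. The division into blocks in the next proof is a standard device; see [14].

**Theorem 4.** *Deciding the existence of a unifier is W[2]-hard in the number of labels, even if all labels are double. Under SETH, for every $k\ge2$ and $\varepsilon>0$, it cannot be done in $O(N^{k-\varepsilon})$ time for term trees with $k$ double labels and two single labels.*

*Proof.* The first statement follows from Lemma 7(2).

For the second, assume $\varepsilon\le1$. Take a CNF formula of fixed width with $\nu$ variables, and hence with polynomially many distinct clauses. Divide its variables into $k$ blocks of size at most $\lceil\nu/k\rceil$. Let the universe consist of the clauses and one marker for each block. For each block and each truth assignment to it, form the set consisting of the markers of all other blocks and the clauses in which this assignment makes no literal true.

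A choice of $k$ sets has no common marker exactly when it takes one set from each block. It then has no common clause exactly when the combined assignment satisfies the formula. Lemma 7(1) gives an equivalent unification instance with $N\le 2^{\nu/k}\nu^{O(1)}$. An $O(N^{k-\varepsilon})$ algorithm would therefore decide satisfiability in $2^{(1-\varepsilon/k)\nu}\nu^{O(1)}$ time for every fixed width, contrary to SETH. ∎

The term trees in the second statement are covered by both Theorem 1 and Theorem 2. So, under SETH, both exponents must grow linearly in their parameters.

## 6 Concluding Remarks

We have extended polynomial-time unification from regular term trees to two families of term trees with repeated labels. Unless P = NP, every tractable hereditary set of profiles is covered by the two algorithms with fixed values of $k$ and $m$.

Two questions remain. Under SETH, the best exponent for $k$ double labels lies between $k$ and $2k+7$, and we do not know its exact value. Also, our classification concerns only the numbers of occurrences. Conditions on the positions of the occurrences, such as those known for string patterns [9], may give further tractable classes.
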